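# Randomized LU Pivoting on Flat Spectra: Superpolynomial Lower Bounds for Sketched Skeleton Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast way to select a column skeleton is to run LU with partial pivoting (LUPP) on a Gaussian sketch. The random mixing is believed to protect LUPP from adversarial inputs. We show that this protection fails even on flat spectra. We construct matrices with $k$ singular values equal to one, and all others at most $k^{-c\log k}$, for which the selected skeleton has spectral error exactly $\|A\|_2$ with probability tending to one. The failure survives oversampling by $k^c$ columns, and such examples exist for every fixed number of power iterations. We also construct $k\times O(k)$ matrices with orthonormal rows and comparable column norms whose interpolation matrices have entries of size $k^{c\log k}$. The main tool gives, up to constant factors, the rate at which sketched LUPP selects a column that competes against a large identity block.

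## 1 Introduction

Given a matrix $A$, column skeleton selection seeks a few columns $A_S=A(:,S)$ that make $\|A-A_SA_S^\dagger A\|$ small. The algorithm Rand-LUPP of Dong and Martinsson [2], [1, Algorithm 2] forms $X=\Gamma A$ with an $l$-row Gaussian matrix $\Gamma$, and returns the $l$ pivots of LUPP on $X^\top$. With $X_1=X(:,S)$ and $X_2$ the remaining columns, [1, Theorem 2.1] gives

$$\|A-A_SA_S^\dagger A\|\le\sqrt{1+\|X_1^{-1}X_2\|_2^2}\;\|A-AX^\dagger X\|.\tag{1}$$

The only known general bound on the entries of the *interpolation matrix* $X_1^{-1}X_2$ is $2^{l-1}$. Drawing on the average-case study [3], Remark 2.6 of [1] conjectures that sketching reduces them to $O(l)$.

It is easy to weaken a sketch by grading the spectrum. If $A=\operatorname{diag}(1,\epsilon,\epsilon^2,\dots)V^\top$ and $\epsilon\to0$, then Rand-LUPP reproduces deterministic LUPP on $V$ (barring ties), and inherits its bad examples. Such failures occur far below any practical tolerance. We therefore ask:

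> *Is Rand-LUPP reliable when the leading singular values are all equal, so that the sketch mixes them perfectly?*

### 1.1 Our Contributions

**Complete loss of accuracy on a step spectrum.** In Theorem 3.1, the optimal rank-$k$ error is superpolynomially small, yet the skeleton is no better than the zero matrix. One version of the example is a $(k+1)\times(k+1)$ matrix whose top $k$ singular values lie within a constant factor of each other. It plays the role for Rand-LUPP that Kahan's matrix plays for pivoted QR.

**Superpolynomial interpolation matrices on orthonormal inputs.** Theorem 3.2 rules out every polynomial replacement for the conjectured $O(l)$ bound, even with condition number one, bounded aspect ratio and comparable leverage scores.

**Selection rates.** Both results follow from Proposition 3.3. When a few columns compete against a large identity block, one with residual norm $\rho$ is selected at a rate of roughly $k^{-1/\rho^2}$ per step. Hence $\Theta(\log k)$ groups of columns can be given different rates within a constant range of norms. Each group is exhausted while the next still has polynomially many survivors. This hides a near dependence whose coefficients grow polynomially from group to group.

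### 1.2 Related Work

For square matrices with independent Gaussian entries, Huang and Tikhomirov [5] proved polynomial growth under partial pivoting, and Urschel [6] obtained the sharp exponent $1/2$. Spielman and Yu [7] showed that large growth occurs with inverse quasi-polynomial probability. Our sketches have correlated columns, and the failure has probability tending to one.

The closest lower bounds involve no sketch. Sorensen and Embree [4] gave orthonormal bases on which LUPP (that is, DEIM) has exponentially large interpolation constants. Shah and Urschel [8] showed that sampling the pivots at random does not prevent large growth. Both constructions use a particular basis, which a Gaussian sketch erases. Chen, Liu, He and Dong [9] showed that deterministic pivoted QR can fail superpolynomially on orthonormal rows. On the positive side, Divan and Gilles [10] analyze a different sketched LU method, which samples its pivots from fresh sketch blocks.

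We borrow two ideas from [11, 5, 6]: conditioning on the pivots leaves a Gaussian restricted to a convex set, and the last steps of an elimination can be studied in windows of geometrically decreasing length.

Section 2 sets up notation. Section 3 derives the lower bounds from the selection rates, which Section 4 proves. Two Gaussian lemmas are deferred to Appendix A.

## 2 Problem Setup

### 2.1 Notation

We work in exact arithmetic and break ties by the smallest column index. The entries of $\Gamma$ are independent $\mathcal N(0,1)$; rescaling does not affect the pivots. The letters $c,C$ denote positive absolute constants, and $k$ is always sufficiently large. A quantity is *negligible* if it is $k^{-\omega(1)}$, uniformly in all indices. We write $P_E$ for the orthogonal projector onto $E$, and $\gamma$ for standard Gaussian measure.

Let $\Psi(u)=\mathbb P(\mathcal N(0,1)>u)$. The function $\lambda=-(\log\Psi)'$ is increasing, and

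$$u\le\lambda(u)\le u+1\qquad(u\ge0).\tag{2}$$

### 2.2 Geometry of Partial Pivoting

Let $\pi_1,\pi_2,\dots$ be the successive pivot columns of $X=[x_1,\dots,x_n]$. For $0\le s<t$, define

$$E(s,t)=\operatorname{span}(e_1,\dots,e_t)\cap\{\pi_1,\dots,\pi_s\}^\perp .$$

Let $v_t$ be the unit vector spanning $E(t-1,t)$ with positive $t$-th coordinate. After $t-1$ elimination steps, the $(t,j)$ entry equals $\langle x_j,v_t\rangle/v_t(t)$. Thus step $t$ selects the column maximizing $|\langle x_j,v_t\rangle|$.

We write $m_t=|\langle\pi_t,v_t\rangle|$. As long as these numbers are nonzero, $\dim E(s,t)=t-s$ and $v_{s+1}\in E(s,t)$. Moreover, with $E=E(s-1,t)$,

$$\|P_{E(s,t)}x\|^2=\|P_Ex\|^2-\frac{\langle P_Ex,\pi_s\rangle^2}{\|P_E\pi_s\|^2}.\tag{3}$$

## 3 Lower Bounds on Flat Spectra

**Theorem 3.1 (Skeleton error).** *There are absolute constants $c,C>0$ such that the following hold for all large $k$ and all integers $1\le M\le k^c$.*

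*(i) There is a matrix $A\in\mathbb R^{(k+M)\times n}$, with $n\le Ck$ and*

$$\sigma_1=\dots=\sigma_k=1,\qquad \sigma_{k+1}=\dots=\sigma_{k+M}\le k^{-c\log k},$$

*such that for every $l\le k+M-1$, with probability at least $1-k^{-c}$, Rand-LUPP yields*

$$\|A-A_SA_S^\dagger A\|_2=1 .$$

*(ii) There is a square matrix of order $k+M$, with $1\le\sigma_k\le\sigma_1\le C$ and $\sigma_{k+1}\le k^{-c\log k}$, for which the same statement holds with error at least $1$.*

**Theorem 3.2 (Interpolation matrix).** *For all large $k$, there is a $k\times n$ matrix with orthonormal rows, $n\le Ck$ and all column norms at least $c$, such that Rand-LUPP with $l=k$ yields*

$$\max_{i,j}|(X_1^{-1}X_2)_{ij}|\ge k^{c\log k}$$

*with probability at least $1-k^{-c}$. The same bound holds for some $k\times(k+1)$ matrix with all singular values in $[1,C]$.*

**Remark 3.1 (The loss comes from pivoting).** In Theorem 3.1, some $k$ columns have error at most $\sqrt{1+k(n-k)}\,\sigma_{k+1}$ [12]. For $l\ge k+2$, the expected rangefinder error in (1) is also superpolynomially small [13, Theorem 10.5]. Any CUR decomposition built on $A_S$ has error at least $1$.

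**Remark 3.2 (Randomly rotated DEIM).** A square $\Gamma$ is a lower triangular matrix times a Haar orthogonal matrix, and the triangular factor does not affect the pivots. So Theorem 3.2 gives a subspace for which DEIM, applied to a uniformly random orthonormal basis $V$, has $\|V(S,:)^{-1}\|_2\ge k^{c\log k}$ with probability at least $1-k^{-c}$.

### 3.1 Selection Rates

Fix $c_0=10^{-4}$ and $\alpha=c_0/100$. Let $N\in[k/2,k]$ be an integer, and set

$$T=\lfloor k^\alpha\rfloor,\qquad K=\lceil T^\alpha\rceil,\qquad \delta=T^{-c_0/5}.$$

Define a threshold $\tau$, a rate function $p$ and a scale $\beta$ by

$$2N\Psi(\tau)=1,\qquad p(\rho)=\Psi(\tau/\rho),\qquad p(\beta)=T^{\alpha-1}.$$

Then $\tau^2\sim2\log k$ and $\beta^2\to1/(\alpha(1-\alpha))$. In particular, $\beta$ is bounded.

We run Rand-LUPP on $B\oplus I_N$. The columns $b_1,\dots,b_r$ of $B$ are called *special*, and those of $I_N$ are called *background*. The *residual* of $b_j$ against a set $S$ of special columns is its component orthogonal to their span. We call $B$ *admissible* if

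- $r\le K^\alpha$ and $\|b_j\|\le\beta$ for all $j$;
- for every $S$, the residuals of two distinct columns have inner product at most $\beta^2/2$ in absolute value.

Let $b_j^{(t)}$ be the residual against the special columns selected in the first $t$ steps.

**Proposition 3.3 (Selection rates).** *There are absolute constants $0<c_1\le1\le C_1$ such that the following hold for admissible $B$, $\rho\in[1,\beta]$ and $t\le T$.*

*(a) For every $j$,*
$$\mathbb P\big(\|b_j^{(t)}\|\ge\rho\big)\le e^{-c_1p(\rho)(t-2K)}+\delta .$$

*(b) Among $\nu$ given special columns of norm at most $\rho$, let $n_t$ be the number still unselected after $t$ steps. Then*
$$\mathbb P(n_t<\sqrt\nu)\le4\nu^{-1/2}e^{C_1p(\rho)t}+\delta .$$

*(c) A given special column of norm at most $1$ is selected in the first $T$ steps with probability at most $\delta$.*

### 3.2 Construction

Set

$$\nu=\lfloor K^{\alpha/2}\rfloor,\qquad\Lambda=\frac{28C_1}{c_1},\qquad J=\Big\lfloor\frac{\alpha\log T}{2\log\Lambda}\Big\rfloor .$$

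Take disjoint groups $I_1,\dots,I_J$ of $\nu$ indices each, and one further index $0$, the *sentinel*. Define weights

$$w_0=1,\qquad w_j=\nu^{(J-1-a)/8}\quad(j\in I_a).$$

Since $\nu\ge k^c$ and $J\ge c\log k$, the largest weight is at least $k^{c\log k}$.

Let $u_j$ be the orthogonal projection of $e_j$ onto $w^\perp$, which we identify with $\mathbb R^{J\nu}$. Then

$$\sum_ju_ju_j^\top=I,\qquad\sum_jw_ju_j=0.\tag{4}$$

Inside $w^\perp$, the orthogonal complement of $\{u_j:j\in S\}$ consists of the vectors supported on $U=S^c$. Hence the residuals of $(u_j)_{j\in U}$ against $S$ have Gram matrix

$$I-w_Uw_U^\top/\|w_U\|^2.\tag{5}$$

Define $\beta_a$ by $p(\beta_a)=\Lambda^{-a}p(\beta)$. A *gadget* has columns $b_j=\beta_au_j$ for $j\in I_a$, and optionally the sentinel column $b_0=u_0$. Let $B$ be the direct sum of $M\le\nu^{1/8}$ gadgets. The off-diagonal entries of (5) are at most $1/2$ in absolute value, so $B$ is admissible.

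**Lemma 3.4.** *With probability at least $1-k^{-c}$, the first $T$ steps of Rand-LUPP on $B\oplus I_N$ select every non-sentinel column of $B$.*

*Proof.* Define $\rho_a$ and $t_a$ by

$$p(\rho_a)=\tfrac12p(\beta_a),\qquad t_a=\Big\lceil\frac{6\log\nu}{c_1p(\beta_a)}\Big\rceil .$$

Since $\Lambda^J\le T^{\alpha/2}$, we have $t_a\le T$ and $1\le\rho_a\le\beta_a\le\beta$. Also,

$$c_1p(\rho_a)(t_a-2K)\ge2\log\nu,\qquad C_1p(\beta_{a+1})t_a\le\tfrac14\log\nu .$$

By Proposition 3.3 and a union bound, the following hold in every gadget, except with probability $CMJ(\nu^{-1/4}+\nu\delta)\le k^{-c}$:

1. At time $t_a$, every column of $I_a$ has residual norm less than $\rho_a$.
2. At time $t_a$, with $a<J$, at least $\sqrt\nu$ columns of $I_{a+1}$ are unselected.
3. The sentinel is not selected by time $T$.

Suppose that some $j\in I_a$ is unselected at time $t_a$. Let $U$ consist of the unselected indices of its gadget, including $0$. Then $w_j^2/\|w_U\|^2\le\nu^{-1/4}$, by item 2 if $a<J$ and by item 3 if $a=J$. By (5), the residual norm of $b_j$ is at least $\beta_a\sqrt{1-\nu^{-1/4}}$.

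On the other hand, (2) gives $d\log p/d\log\rho\le2\tau^2$ for $\rho\ge1$. Therefore $\log(\beta_a/\rho_a)\ge(\log2)/(2\tau^2)$, which is much larger than $\nu^{-1/4}$. The residual norm thus exceeds $\rho_a$, contradicting item 1. ∎

*Proof of Theorems 3.1 and 3.2.* Let $A_0=B\oplus I_N$. Its columns have the form $\theta_ju_j$ with $1\le\theta_j\le\beta$, where $u_j$ is a coordinate vector for a background column. With $H=\sum_ju_ju_j^\top$, we have $H\preceq A_0A_0^\top\preceq\beta^2H$.

To flatten the spectrum, let $\kappa=\lceil2\beta^2\rceil$. For each $j$, append $\kappa$ copies of $\theta_j'u_j$, where

$$(\theta_j')^2=(2\beta^2-\theta_j^2)/\kappa\in[1/3,1).$$

Divide the resulting matrix by $\sqrt2\beta$ and call it $A$. Then $AA^\top=H$, the matrix has at most $Ck$ columns, and all column norms are at least $c$. An appended column is a strictly shorter multiple of an original one, so it is never a pivot. Thus $A$ and $A_0$ have the same pivots.

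For Theorem 3.1, omit the sentinels and take $N=k-M(J\nu-1)$. Then $A_0$ is square of order $k+M$. By (4), $H$ has $k$ eigenvalues equal to $1$, and $M$ eigenvalues equal to $1-\|u_0\|^2=\|w\|^{-2}$. This gives both claimed spectra.

Some background column is left unselected. This is automatic for $l<N$. For $N\le l\le k+M-1$, it holds on the event of Lemma 3.4, because all special columns are then selected. The row corresponding to that background column vanishes in the skeleton. It has norm $1$ in both $A_0$ and $A$, so the error is at least $1$. For $A$, the error is also at most $\|A\|_2=1$.

For Theorem 3.2, take one gadget with its sentinel, and $N=k-J\nu$. Then $A_0$ is $k\times(k+1)$ and $H=I$. On the event of Lemma 3.4, the selected special columns span $w^\perp$, so the sentinel is never selected. By (4),

$$b_0=-\sum_{j\ne0}(w_j/\theta_j)\,b_j .$$

Since $\Gamma$ is invertible, these coefficients are entries of $X_1^{-1}X_2$, for both $A_0$ and $A$. The largest has magnitude at least $k^{c\log k}$. ∎

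**Remark 3.3 (Power iterations).** With power iterations, the rows of the sketch have covariance $(A^\top A)^q$ for some fixed $q\ge1$. Replace each singular value of our example by its $q$-th root. The powered sketch then has the law analyzed above, and the background rows and columns are unchanged. So Theorem 3.1 persists with $\sigma_{k+1}\le k^{-(c/q)\log k}$.

## 4 Analysis of the Selection Rates

We first analyze a process in which the background is redrawn at every step. We then show that it is close to Rand-LUPP in total variation. The special columns are never redrawn. Throughout, set

$$L=\lceil\tau^2\rceil,\qquad d_0=\lceil\sqrt K\rceil,\qquad R=\lceil K^\alpha\log^2k\rceil,\qquad\eta=K^{-c_0/2}.$$

### 4.1 The Resampled Process

Only the first $T$ rows of $\Gamma$ matter, so all sketched columns lie in $\mathbb R^T$. Write $z_j=Gb_j$, where $G$ is the corresponding block of $\Gamma$.

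Let $h_t$ be the largest absolute value of $N$ independent standard normals, and let $\omega_t\sim\mathcal N(0,I_T)$. All these variables are independent of each other and of $G$. Put

$$g_t=h_tv_t+(I-v_tv_t^\top)\omega_t .$$

Up to sign, $g_t$ is distributed as the winner among $N$ fresh background columns. We have $\mathbb P(h_t\le\tau)\ge1/4$. By (2), $\mathbb P(h_t<\tau-1)\le\exp(-e^{\tau-1})$, which is negligible.

Let $\mathcal F_t$ be generated by $G$ and $(h_s,\omega_s)_{s\le t}$. An *adapted process* is an $\mathcal F_t$-adapted sequence of pivots. Each $\pi_t$ is either $g_t$ (a *background step*) or some $z_j$ with $\langle z_j,v_t\rangle\ne0$ (a *special step*). Column $j$ *crosses at $t$* if $|\langle z_j,v_t\rangle|>h_t$.

The *resampled process* selects the column with the largest crossing if there is one, and otherwise selects $g_t$. Its *schedule* lists the special steps and the indices selected at them. The *free continuation from $s$* follows the resampled process for $s$ steps and takes only background steps afterwards.

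### 4.2 Decorrelation of the Pivot Directions

**Lemma 4.1.** *The following hold in every adapted process.*

*(a) Let $x$ be $\mathcal F_s$-measurable and $t\ge s+K$. Given $\mathcal F_s$, outside an event of negligible probability,*
$$\|P_{E(t-d_0,t)}x\|\le\eta\|x\|$$
*whenever $(t-K,t)$ contains at most one special step.*

*(b) Let $s<t$. Given $\mathcal F_{s-1}$, outside an event of probability $k^{-1/30}$, we have $|\langle v_s,v_t\rangle|\le1-c_0$ in each of two cases:*

- *$t-s\ge2L$ and $(t-2L,t)$ contains at most one special step;*
- *$t-s<2L$ and $s$ is a background step.*

*Proof.* Let $d\ge L$ and let $x$ be $\mathcal F_{t-2d}$-measurable. For a step $i\in(t-2d,t-d]$, put $E=E(i-1,t)$. Let $\hat x$ be the normalization of $P_Ex$, or $v_i$ if this projection vanishes. Call the step *effective* if

$$|\langle\hat x,g_i\rangle|\ge1/20\quad\text{and}\quad\|P_Eg_i\|^2\le5d .$$

Given $\mathcal F_{i-1}$, the inner product has the law of $\theta h_i+\sqrt{1-\theta^2}\,\mathcal N(0,1)$, where $\theta=\langle\hat x,v_i\rangle$. The first condition therefore fails with probability at most $0.05$ if $|\theta|\le1/2$, and with probability $o(1)$ otherwise. The second fails with probability $o(1)$, because $\|P_Eg_i\|^2$ is $h_i^2$ plus a $\chi^2$ variable with fewer than $2d$ degrees of freedom.

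So each step is effective with conditional probability at least $0.9$. By the Azuma–Hoeffding inequality, at least $0.8d$ steps are effective, except with probability $e^{-d/50}$. By (3), each effective background step multiplies the squared projection of $x$ by at most $1-1/(2000d)$, and no step increases it. If the window contains at most one special step, we obtain

$$\|P_{E(t-d,t)}x\|\le(1-c_0)\|P_{E(t-2d,t)}x\|.\tag{6}$$

For (a), apply (6) with $d=d_0,2d_0,4d_0,\dots$, as long as $2d\le K$. There are at least $\frac12\log_2K-2$ such windows, so the total factor is at most $\eta$.

For the first case of (b), apply (6) with $d=L$ and $x=v_s$, and use $v_t\in E(t-L,t)$. For the second case, (3) gives

$$\langle v_s,v_t\rangle^2\le1-\frac{m_s^2}{\|P_{E(s-1,t)}\pi_s\|^2}.\tag{7}$$

Here $m_s=h_s$, and the denominator is $h_s^2$ plus a $\chi^2$ variable with fewer than $2L$ degrees of freedom. Except with probability $k^{-1/6}$, that variable is at most $3L$ and $h_s\ge\tau-1$. Then (7) is at most $4/5$. ∎

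### 4.3 Crossing Probabilities

Let $\mathcal H_s$ be generated by $(h_t,\omega_t)_{t\le s}$, the schedule up to step $s$, and the vectors $z_j$ selected so far. Let $W$ be the restriction of $G$ to the orthogonal complement of the selected $b_j$. We regard $W$ as a vector with the Frobenius inner product.

Fix a schedule, the variables $(h_t,\omega_t)_{t\le s}$, and the scheduled $z_j$. These determine $v_t$ and $m_t$ for $t\le s$. The remaining conditions for that schedule to occur are $|\langle z_j,v_t\rangle|\le m_t$, some of them strict, and each $z_j$ is affine in $W$. Hence, *given $\mathcal H_s$, the matrix $W$ is a standard Gaussian conditioned on a convex set.*

Call the history *regular* if this set has measure at least $e^{-R}$. There are at most $(T+1)^r$ schedules, and each occurs with a set of smaller measure with probability at most $e^{-R}$. So irregular histories have negligible probability. The same statements hold if we reveal one more column $z_i$ and restrict $W$ further to the complement of $b_i$.

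Now consider the free continuation from $s$. Given $\mathcal H_s$, its pivots are independent of $W$, and $\langle z_j,v_t\rangle=\langle Wb_j^{(s)},v_t\rangle$ for $t>s$. Call $t>s$ *late* if $t\ge s+K$ or $s=0$.

Put $\overline W=\mathbb E[W\mid\mathcal H_s]$, which vanishes when $s=0$. On a regular history, Lemma A.1 gives $\|\overline W\|_F\le\sqrt{2R}$. By Lemma 4.1(a), for $t\ge s+K$ and each $\mathcal H_s$-measurable unit vector $a$,

$$\|P_{E(t-d_0,t)}\overline Wa\|\le\eta\sqrt{2R}\le K^{-c_0/3},\tag{8}$$

except with negligible conditional probability.

**Lemma 4.2.** *Condition on a regular history $\mathcal H_s$, and let $\rho\in[1,\beta]$. In the free continuation from $s$, the following hold for late $t,t'$.*

*(i) If $\|b_j^{(s)}\|\le\rho$, then $j$ crosses at $t$ with probability at most $C_1p(\rho)$.*

*(ii) If $\|b_j^{(s)}\|\ge\rho$ and $t\ge s+K$, then $j$ crosses at $t$ with probability at least $c_1p(\rho)$.*

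*(iii) If $(j,t)\ne(j',t')$, then both crossings occur with probability at most $T^{-1-c_0/3}$.*

*(iv) For $E=E(t-1,\min\{T,t-1+2L\})$, we have $\mathbb P(\|P_Ez_j\|^2>5\beta^2L)\le k^{-1/2}$.*

*Proof.* We may assume that the residuals involved are nonzero. Let $a$ be the normalization of $b_j^{(s)}$. Negligible terms can be absorbed, since $p(\rho)\ge1/(2k)$.

(i) Condition also on all the $h$'s and $\omega$'s. Assume that $h_t\ge\tau-1$ and $|\langle\overline Wa,v_t\rangle|\le K^{-c_0/3}$, as (8) allows. Put $u=\min\{h_t,\tau\}/\rho$. A crossing implies $|\langle(W-\overline W)a,v_t\rangle|\ge u-1/u$, which has probability at most $C\Psi(u)$ by Lemma A.1.

Since $\lambda$ is increasing and $\rho\ge1$,

$$\frac{\Psi(u)}{p(\rho)}\le\frac{\Psi(\min\{h_t,\tau\})}{\Psi(\tau)}\le1+2N\Psi(h_t).$$

The variable $2\Psi(h_t)$ is the minimum of $N$ uniform variables on $[0,1]$. So the right side has expectation at most $2$.

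(ii) Take two conditionally independent copies of $v_t$. Apply Lemma 4.1(a) to the second, treating the first as a fixed vector. Their inner product has magnitude at most $\eta$, except with negligible probability. By Lemma A.2 with $u=\tau/\rho$,

$$\mathbb P_{v_t}(\langle x,v_t\rangle>u)\ge c\,p(\rho)$$

for all $x$ outside a set of Gaussian measure $e^{-2R}$. The law of $Wa$ has density at most $e^R$ with respect to $\gamma$, so $Wa$ avoids this set with probability at least $1/2$. Independently, $h_t\le\tau$ with probability at least $1/4$. Together these bounds give (ii).

(iii) Outside a negligible event, the two crossings imply $\langle W,D\rangle\ge2(\tau-1)$ for one of the four matrices

$$D=\pm v_t\,b_j^{(s)\top}\pm v_{t'}\,b_{j'}^{(s)\top}.$$

We have $\|D\|_F^2\le2\beta^2(2-c_0)$. If $j\ne j'$, this follows from admissibility. If $j=j'$, it follows from Lemma 4.1(b), except with probability $k^{-1/30}$. By (8), $\langle\overline W,D\rangle=o(1)$. Lemma A.1 now bounds the remaining probability by

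$$\exp\Big(-\frac{(1+o(1))\tau^2}{\beta^2(2-c_0)}\Big)=T^{-2(1-\alpha)/(2-c_0)+o(1)}.$$

This proves (iii), because $2(1-\alpha)/(2-c_0)>1+c_0/3$.

(iv) We have $P_Ez_j=P_EWb_j^{(s)}$ and $\dim E\le2L$. By (8), applied at time $\min\{T,t-1+2L\}$, we have $\|P_E\overline Wa\|=o(1)$ outside a negligible event. Lemma A.1 bounds the remaining probability by $(2/e)^L=o(k^{-1/2})$. ∎

Let $\mathcal G_t$ be the event that any two special steps among the first $t$ are more than $K$ apart. Write $\mathcal G=\mathcal G_T$.

**Lemma 4.3.** *In the resampled process, $\mathbb P(\mathcal G^c)\le T^{-1/2}$.*

*Proof.* Suppose that the first violation selects $i$ at $t$ and $j$ at $t'\in(t,t+K]$. Put $s=\max\{0,t-K\}$. All steps in $(s,t')$ other than $t$ are then background steps.

For fixed $i,j,t,t'$, consider the adapted process that continues freely from $s$, except that it uses $z_i$ at step $t$. The violation requires that, in this process, $i$ crosses at $t$ and $j$ crosses at $t'$. By Lemma 4.2(i), the first crossing has probability at most $Cp(\beta)$.

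Condition on $\mathcal H_s$, on $z_i$, and on all the $h$'s and $\omega$'s. This determines the first crossing and $v_{t'}$. The remaining part of $G$ is a Gaussian conditioned on a convex set, and its mean is $\mathcal F_s$-measurable. Since Lemma 4.1(a) permits one special step, (8) applies to this mean. Outside a negligible event, Lemma A.1 therefore bounds the conditional probability of the second crossing by $C\Psi((\tau-1)/\beta)=T^{\alpha-1+o(1)}$.

Summing over $i,j,t,t'$ gives $r^2TK\cdot T^{2\alpha-2+o(1)}\le T^{-1/2}$. ∎

### 4.4 Removing the Resampling

**Lemma 4.4.** *The schedules of the resampled process and of the first $T$ steps of Rand-LUPP are within $T^{-1/30}$ in total variation.*

*Proof.* Condition on $G$. An *outcome* consists of a schedule and the background pivots $g_t$, with signs chosen so that $\langle g_t,v_t\rangle>0$. It determines all $v_t$ and $m_t$. Both processes produce only outcomes in which no special column beats a pivot.

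Let $\mathcal T$ be the set of background steps, $\varphi$ the standard Gaussian density on $\mathbb R^T$, and $F=1-2\Psi$. In the resampled process, such an outcome has density

$$\prod_{t\in\mathcal T}2N\varphi(g_t)F(m_t)^{N-1}\prod_{t\notin\mathcal T}F(m_t)^N .$$

In Rand-LUPP, it has density

$$\frac{N!}{(N-|\mathcal T|)!}\;\mathbf 1_{\mathcal D}\;\gamma(Q)^{N-|\mathcal T|}\prod_{t\in\mathcal T}2\varphi(g_t).$$

Here $Q=\{y:|\langle y,v_t\rangle|<m_t\text{ for all }t\le T\}$. The event $\mathcal D$ requires $|\langle g_t,v_s\rangle|<m_s$ whenever $s<t$ and $t\in\mathcal T$.

Šidák's inequality gives $\gamma(Q)\ge\prod_tF(m_t)$. So the second density is at least $(1-T^2/N)\mathbf 1_{\mathcal D}$ times the first. The total variation distance is therefore at most $T^2/N+\mathbb P(\mathcal D^c)$, where the probability refers to the resampled process.

Outside a negligible event, $m_s\ge h_s\ge\tau-1$ for all $s$. Suppose that $|\langle v_s,v_t\rangle|\le1-\epsilon$. Given $\mathcal F_{t-1}$, a union bound over the $N$ fresh columns gives

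$$\mathbb P\big(h_t\ge\tau-1,\ |\langle g_t,v_s\rangle|\ge\tau-1\big)\le4Ne^{-(\tau-1)^2/(2-\epsilon)}\le k^{-\epsilon/2+o(1)}.\tag{9}$$

We work on $\mathcal G$ and distinguish two kinds of pairs $s<t$.

- If $t-s\ge2L$ or $s$ is a background step, Lemma 4.1(b) allows $\epsilon=c_0$. These pairs contribute at most $T^2(k^{-1/30}+k^{-c_0/2+o(1)})$.
- There are at most $2rL$ other pairs. For each, step $s$ selects some $z_j$, and the earlier steps agree with the free continuation from $\max\{0,s-K\}$. By Lemma 4.2(iv), outside an event of total probability $2rTk^{-1/2}$, the denominator in (7) is at most $5\beta^2L$. This allows $\epsilon=1/(12\beta^2)\ge\alpha/13$. By (9), these pairs contribute at most $2rL\,T^{-1/26+o(1)}$.

Adding these bounds and $\mathbb P(\mathcal G^c)$ proves the lemma. ∎

### 4.5 Proof of Proposition 3.3

By Lemma 4.4, it suffices to prove the bounds for the resampled process, with $\delta/2$ in place of $\delta$. Write $p=p(\rho)$.

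(a) The sequence $f_t=\mathbb P(\|b_j^{(t)}\|\ge\rho)$ is nonincreasing. For $t\ge2K$, put $s=t-K$. Let $\mathcal Q_t\in\mathcal H_s$ be the event that $(t-2K,s]$ contains no special step.

Suppose that $\mathcal Q_t$ holds, that $\|b_j^{(s)}\|\ge\rho$, and that $(j,t)$ is the only crossing during $(s,t]$ in the free continuation from $s$. Then the resampled process selects $j$ at step $t$, and its residual norm drops from at least $\rho$ to zero.

Lemma 4.2(ii) bounds the probability of the crossing $(j,t)$ from below. On $\mathcal Q_t$, the free continuations from $s$ and from $t-2K$ coincide, and all times in $(s,t]$ are late for the latter. So Lemma 4.2(iii) controls each of the at most $rK$ other crossings. Using $f_s\ge f_{t-1}$, we obtain

$$f_{t-1}-f_t\ge c_1p\,\big(f_{t-1}-\mathbb P(\mathcal Q_t^c)\big)-T^{-1-c_0/4}.$$

There are at most $r$ special steps, so $\sum_t\mathbb P(\mathcal Q_t^c)\le rK$. Iterating gives

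$$f_t\le e^{-c_1p(t-2K)}+p(\beta)rK+T^{-c_0/4}.$$

The last two terms sum to at most $\delta/2$. For $t<2K$, the claim is trivial.

(b) Put $a_t=\mathbb E[\mathbf 1_{\mathcal G_t}/(1+n_t)]$ and $s=\max\{0,t-K\}$. Suppose that $\mathcal G_t$ holds and that step $t$ selects one of the given columns. That column crosses at $t$ in the free continuation from $s$, and $n_{t-1}=n_s$. The quantity $1/(1+n_t)$ then increases by $1/(n_s(1+n_s))$.

There are $n_s$ candidates, so Lemma 4.2(i) gives

$$a_t\le a_{t-1}+C_1p\,a_s+\text{negligible}.$$

Induction on $\max_{t'\le t}a_{t'}$ yields $a_t\le2\nu^{-1}e^{C_1pt}$. Markov's inequality and Lemma 4.3 complete the proof.

(c) By Lemmas 4.2(i) and 4.3, the probability is at most $CTp(1)+T^{-1/2}\le\delta/2$. ∎

## 5 Discussion

No polynomial error guarantee holds for Rand-LUPP, even on matrices with two distinct singular values, bounded aspect ratio and comparable column norms. The a posteriori factor in (1) detects the failure whenever the rangefinder error is small. Checking that factor therefore has value even on well-conditioned data.

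The results are asymptotic, and our constants are far too small to predict failures at practical sizes. We also prove no matching upper bound. For well-conditioned inputs with $O(k)$ columns, the worst-case typical size of the interpolation entries now lies between $k^{c\log k}$ and $2^{k-1}$. Whether it is quasi-polynomial remains open.

## Appendix A: Technical Lemmas

We use three published inequalities.

- **Šidák [14].** The Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.
- **Slepian [15].** For centered Gaussian vectors with unit variances, $\mathbb P(\max_iY_i\le u)$ does not decrease when the covariances increase.
- **Hargé [16].** If $\zeta$ is a standard Gaussian vector conditioned on a convex set, then $\mathbb Ef(\zeta-\mathbb E\zeta)\le\int f\,d\gamma$ for every convex $f$.

**Lemma A.1.** *Let $\zeta$ be a standard Gaussian vector conditioned on a convex set of measure at least $e^{-R}$, and let $\mu=\mathbb E\zeta$. Then $\|\mu\|\le\sqrt{2R}$. For every unit vector $x$, every $u\ge2$, and every subspace $E$ of dimension at most $2L$,*

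$$\mathbb P\big(|\langle\zeta-\mu,x\rangle|\ge u-1/u\big)\le C\Psi(u),\qquad\mathbb P\big(\|P_E(\zeta-\mu)\|^2\ge4L\big)\le(2/e)^L .$$

*Proof.* Jensen's inequality gives $e^{\|\mu\|^2}\le\mathbb Ee^{\langle\zeta,\mu\rangle}\le e^{R+\|\mu\|^2/2}$, which bounds $\|\mu\|$.

Next, apply the inequalities of Markov and Hargé to $f(y)=u\,(|\langle y,x\rangle|-u+2/u)_+$. By (2), its Gaussian expectation is at most

$$\frac{2u\,\Psi(u-2/u)}{u-2/u}\le C\Psi(u).$$

For the last bound, use $f(y)=\exp(\|P_Ey\|^2/4)$, whose Gaussian expectation is at most $2^L$. ∎

**Lemma A.2.** *Let $v$ be a random unit vector such that two independent copies satisfy $|\langle v,v'\rangle|\le\eta$, except with negligible probability. For $2\le u\le\tau$,*

$$\gamma\{x:\mathbb P_v(\langle x,v\rangle>u)<c\,\Psi(u)\}\le e^{-2R}.$$

*Proof.* Let $m=\lceil C'/\Psi(u)\rceil$, where $C'$ is a large absolute constant. Define

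$$\mathcal B=\{x:\mathbb P_v(\langle x,v\rangle>u)\le1/(8m)\}.$$

Draw $2R$ groups of $m$ independent copies of $v$. Call a group *silent* for $x$ if all its members satisfy $\langle x,v\rangle\le u$.

For $x\in\mathcal B$, Markov's inequality shows that at least $R$ groups are silent with probability at least $3/4$. Since $Rm$ is polynomial in $k$, all pairwise inner products have magnitude at most $\eta$ with probability at least $3/4$. By Fubini's theorem, there is a fixed family with these inner products such that

$$\gamma(\mathcal B)/2\le\gamma\{x:\text{at least }R\text{ groups are silent for }x\}.$$

Fix $R$ of the groups, and let $\xi_0,\xi_1,\dots$ be independent standard normals. By Slepian's inequality, these groups are all silent with probability at most

$$\mathbb P\big(\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\xi_i\le u\ \text{ for }1\le i\le Rm\big)\le e^{-1/(2\eta u^2)}+\big(1-\Psi(u+2/u)\big)^{Rm}.$$

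Here we split according to whether $\sqrt\eta\,\xi_0<-1/u$, and used $\eta u^2=o(1)$.

The first term is at most $e^{-5R}$, since $\eta\tau^2R\to0$. By (2), $\Psi(u+2/u)\ge c\Psi(u)$, so the second term is also at most $e^{-5R}$ when $C'$ is large. There are at most $4^R$ choices of groups. Hence $\gamma(\mathcal B)\le4\cdot4^Re^{-5R}\le e^{-2R}$. ∎
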